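# The One-Time Price of a Hidden Parameter in Correct-by-Design Control of Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sub-simulation relations give one controller for a family of stochastic models. They deduct a probability at every step, and they need a control refinement that does not depend on the unknown parameter. We study how much of this loss is necessary for fully observed systems that have unit Gaussian noise and are affine in a constant parameter. If the parameter set is convex with radius $r$ and the regressor has norm at most $L$, the refinement may depend on the parameter, provided the relation does not. An explicit update law then removes this dependence at a one-time cost of at most $Lr/2$, whatever the horizon and dimension. For an additive offset, the worst-case cost over all dimensions and co-safe specifications is $r/(2\sqrt\pi)+O(r^{3/2})$. Hence, if the input can cancel the offset, a whole run costs at most $1/\sqrt2$ times the existing deduction for a single step, to first order in $r$. No controller improves this constant. In a model with an unknown Hölder function of $d$ variables, the cost is $O(r)$ for smoothness above $d/2$ and can be arbitrarily close to one below it.

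## I. INTRODUCTION

A controller for a safety-critical system must meet its specification despite both noise and an imperfect model. These two uncertainties behave differently over time. Noise is drawn afresh at each step, whereas an unknown physical parameter usually stays fixed.

Schön, van Huijgevoort, Haesaert and Soudjani [1] handle both with sub-simulation relations. They design a controller on an abstract model and refine it through an interface function and a state mapping, neither of which may depend on the parameter. For a linear system with unit Gaussian noise and an unknown offset of norm at most $r$, their dynamic program subtracts
$$\delta_1(r):=2\,\mathrm{cdf}(r/2)-1=r/\sqrt{2\pi}+O(r^3)\tag{1}$$
at every step. The guarantee is therefore vacuous for tasks that need more than $1/\delta_1(r)$ steps. A parameter-dependent interface can often avoid this deduction, but it is set aside in [1] because the true parameter is unavailable.

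> **Problem 1:** Can a design that needs the parameter be run without it, and how much satisfaction probability must be given up?

We answer this question for fully observed systems that have Gaussian noise and are affine in the parameter, with a bounded regressor and a bounded convex parameter set. The design must have one certificate common to all parameter values. Theorem 1 gives an explicit controller whose loss is paid once and does not grow with the horizon or the dimension.

For additive offsets, Theorem 2 identifies the worst-case loss as $\delta_1(r)/\sqrt2+O(r^{3/2})$. Its lower bound holds for all controllers, including randomized ones with unlimited memory and input authority. Theorem 3 shows that a pointwise bound on the model error, as assumed in [1], is not enough for a loss of this kind.

Sec. II introduces the models and states the problem. Sec. III constructs the controller, and Sec. IV establishes the limits for linear and nonlinear systems. Sec. V evaluates the bound on the examples of [1].

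**Related work:** The dynamic program of [1] comes from [2]. The later paper [3] obtains the parameter set from data and keeps a deduction at each step. Recent data-driven abstractions give near-optimal controllers from trajectory data [4]. Here the uncertainty set is fixed and there is a single run.

Adding a squared parameter error to a certificate is classical in continuous-time adaptive control [5], [6]. The discrete-time barrier certificates of [7] treat bounded disturbances and require a margin for the parameter error at every step. Our update is projected online gradient descent [8]. Its direction comes from the transport proof of the logarithmic Sobolev inequality [9], and Lemma 1 adapts that argument. Choosing forecasts so that a test martingale cannot grow is the idea of defensive forecasting [10].

The closest quantitative result we know is due to Reeves and Pfister [11], in diffusion sampling. It bounds the total variation distance in our Lemma 2 by $r/2$. Combined with a minimax argument of the kind used by Sandroni [12], it would give a nonconstructive loss bound of $r/2$ for offsets. We obtain an explicit controller for general regressors, lower the constant for offsets to $1/(2\sqrt\pi)$, and prove this constant optimal. Lemma 2 is also related to Rootzén's limit theorem for discretized stochastic integrals [13], but we need uniformity in the dimension, horizon and prior.

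## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Preliminaries

The standard normal density and distribution function are $\varphi$ and $\mathrm{cdf}$, and $\gamma=\mathcal N(0,I)$. Matrices and tensors carry the Frobenius norm unless marked otherwise. We write $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$ and
$$\mathrm{kl}(q\|p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}.$$
All spaces are standard Borel, and all maps and kernels are measurable.

### B. Systems and specifications

Consider the models
$$\mathbf M(\theta):\quad x_{k+1}=f(x_k,u_k;\theta)+w_k,\qquad f(x,u;\theta)=f_0(x,u)+G(x,u)\theta.\tag{2}$$
The state $x_k\in\mathbb R^n$ is observed, $x_0$ is given, $u_k\in\mathbb U$, and the output is $y_k=h(x_k)$. The $w_k$ are independent with law $\gamma$. Any known nonsingular covariance reduces to this case by a change of coordinates.

The constant parameter lies in a closed convex subset $\Theta$ of a separable Hilbert space. For some $\theta_0\in\Theta$ and $r,L>0$, we assume
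$$\sup_{\theta\in\Theta}\|\theta-\theta_0\|\le r,\qquad \sup_{x,u}\|G(x,u)\|_{\rm op}\le L,$$
and we set $\rho:=Lr$. An *offset model* has $\Theta\subset\mathbb R^n$ and $G\equiv I$, so that $\rho=r$. The linear systems of [1] are offset models.

A controller $\mathbf C$ computes $u_k$ from $x_0,\dots,x_k$ and an independent random seed. Specifications $\psi$ are syntactically co-safe LTL (scLTL) formulas over finitely many output regions. A finite state sequence is *good* if all its continuations satisfy $\psi$. A run satisfies $\psi$ exactly when it has a good prefix. The best guarantee available without the parameter is
$$p^\star:=\sup_{\mathbf C}\inf_{\theta\in\Theta}\mathbb P(\mathbf C\times\mathbf M(\theta)\vDash\psi).$$

### C. Sub-simulation relations

We recall what is needed from [1]. Let $\widehat{\mathbf M}$ be an abstract model with finitely many states and inputs and with transition kernel $\hat{\mathbf t}$. An $(\varepsilon,\delta)$-sub-simulation relation with a valid refinement consists of:

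- a relation $\mathcal R\ni(\hat x_0,x_0)$ on which the two outputs differ by at most $\varepsilon$;
- an interface $u=\mathbf i(\hat x,x,\hat u)$;
- a state mapping $\hat x^+\sim\mathbf s(\cdot|\hat x,x,x^+,\hat u)$.

For all $(\hat x,x)\in\mathcal R$ and all $\hat u$, the law of $(\hat x^+,x^+)$ must dominate a measure that is concentrated on $\mathcal R$, has mass at least $1-\delta$, and has first marginal at most $\hat{\mathbf t}(\cdot|\hat x,\hat u)$.

Take a deterministic automaton for $\psi$ with initial location $\ell_{\rm in}$ and accepting set $F$. Let $\bar\tau(\ell,\hat x)$ be the set of successors of $\ell$ under outputs within $\varepsilon$ of the output of $\hat x$. Starting from $W_0=0$, define
$$g_j(\hat x,\ell)=\min_{\ell'\in\bar\tau(\ell,\hat x)}\max\{\mathbf 1_F(\ell'),W_j(\hat x,\ell')\},$$
$$W_{j+1}(\hat x,\ell)=\max_{\hat u}\Big(\sum_{\hat x^+}g_j(\hat x^+,\ell)\,\hat{\mathbf t}(\hat x^+|\hat x,\hat u)-\delta\Big)_+.\tag{3}$$
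The guarantee of [1] is the increasing limit $\mathcal S^*=\lim_jg_j(\hat x_0,\ell_{\rm in})$.

### D. Problem statement

We now describe designs that are told a parameter value at each step.

**Definition 1 (Scheduled design):** A scheduled design of length $T$ holds a record $s_k$ consisting of $x_0,\dots,x_k$ and a memory variable, with $s_0$ fixed. Given $\vartheta_k\in\Theta$, it applies an input $u_k=\mu_k(s_k,\vartheta_k)\in\mathbb U$. It then draws its next memory from a kernel that depends on $(s_k,\vartheta_k,x_{k+1})$.

The design *certifies* $p$ if there are $[0,1]$-valued functions $V_0,\dots,V_T$ of the record such that:

- (a) $V_0(s_0)\ge p$;
- (b) $V_T(s_T)=0$ unless $x_0,\dots,x_T$ is good;
- (c) for all $k<T$, $s_k$ and $\vartheta_k$, we have $\mathbb E\,V_{k+1}(s_{k+1})\ge V_k(s_k)$ when $x_{k+1}$ is drawn from $\mathbf M(\vartheta_k)$.

Condition (c) corresponds to the recursion $\inf_\vartheta\sup_u$, in which the input may react to the parameter. Robust dynamic programming uses the smaller quantity $\sup_u\inf_\vartheta$.

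> **Problem 2:** Given a scheduled design that certifies $p$, construct a controller that does not use $\theta$, and determine how large $p-p^\star$ can be.

## III. CONTROL VIA PARAMETER-DEPENDENT REFINEMENT

We run the scheduled design with a sequence $\vartheta_k$ of our own choosing. This sequence need not converge to $\theta$. It is chosen so that any expected loss in the certificate is offset by a decrease of $\|\theta-\vartheta_k\|^2$.

### A. A transport inequality

Let $H:\mathbb R^n\to[a,b]$ with $a>0$. Let $H_i(\zeta_1,\dots,\zeta_i)$ be its Gaussian average over the last $n-i$ coordinates, and put $R_i=H_i/H_{i-1}$. Define a vector field $\Psi=\Psi[H]$ by
$$\mathrm{cdf}\big(\zeta_i-\Psi_i(\zeta)\big)=\int_{-\infty}^{\zeta_i}R_i(\zeta_1,\dots,\zeta_{i-1},t)\,\varphi(t)\,dt.\tag{4}$$
Thus $\zeta\mapsto\zeta-\Psi(\zeta)$ is the Knothe–Rosenblatt map from $H\gamma/H_0$ to $\gamma$.

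**Lemma 1:** *The field $\Psi$ is bounded. For every $e\in\mathbb R^n$ and $\zeta\sim\mathcal N(e,I)$,*
$$\mathbb E\log H(\zeta)\le\log\int H\,d\gamma+\mathbb E\Big[\langle e,\Psi(\zeta)\rangle-\tfrac12\|\Psi(\zeta)\|^2\Big].$$

*Proof.* Write $\tilde\zeta_i=\zeta_i-\Psi_i$. The function $R_i$ takes values in $[a/b,b/a]$ and has Gaussian mean one in its last argument. Hence both $\mathrm{cdf}(\tilde\zeta_i)/\mathrm{cdf}(\zeta_i)$ and $\mathrm{cdf}(-\tilde\zeta_i)/\mathrm{cdf}(-\zeta_i)$ lie in $[a/b,b/a]$. The derivative of $t\mapsto\log(\mathrm{cdf}(t)/\mathrm{cdf}(-t))$ is bounded below by a positive constant, so $\Psi_i$ is bounded.

By (4), $\Psi_i$ is locally Lipschitz in $\zeta_i$, and almost everywhere
$$\varphi(\tilde\zeta_i)(1-\partial_i\Psi_i)=R_i\,\varphi(\zeta_i).$$
In particular, $\partial_i\Psi_i$ grows at most exponentially. Taking logarithms and using $\log(1-t)\le-t$ gives
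$$\log R_i\le\zeta_i\Psi_i-\tfrac12\Psi_i^2-\partial_i\Psi_i.$$
Gaussian integration by parts gives $\mathbb E\,\partial_i\Psi_i=\mathbb E(\zeta_i-e_i)\Psi_i$. Take expectations, sum over $i$, and use $\prod_iR_i=H/H_0$. ∎

The same field works for every $e$. This is why the controller below does not need $\theta$.

### B. The update law

Fix a design that certifies $p\in(0,1)$, and a target $q\in(0,p)$. Set
$$a=\frac qp,\qquad b=\frac{1-q}{1-p},\qquad Z_k=b-(b-a)V_k(s_k)\in[a,b].$$
Given $(s_k,\vartheta_k)$, let $H^{(k)}(\zeta)$ be the value of $Z_{k+1}$ at $x_{k+1}=f(x_k,u_k;\vartheta_k)+\zeta$, averaged over the memory update.

The controller starts from $\vartheta_0=\theta_0$. It applies $u_k=\mu_k(s_k,\vartheta_k)$, observes $x_{k+1}$, updates the record as the design prescribes, and computes
$$\begin{aligned}\zeta_k&=x_{k+1}-f(x_k,u_k;\vartheta_k),\\ \vartheta_{k+1}&=\Pi_\Theta\Big(\vartheta_k+L^{-2}\,G(x_k,u_k)^*\,\Psi[H^{(k)}](\zeta_k)\Big).\end{aligned}\tag{5}$$
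Here $\Pi_\Theta$ is the nearest-point projection and $G^*$ is the adjoint. The controller is deterministic if the design is.

**Theorem 1:** *Consider (2) under the assumptions of Sec. II-B, and a scheduled design that certifies $p\in(0,1)$. If $0<q<p$ and $\mathrm{kl}(q\|p)\ge\rho^2/2$, then the controller (5) achieves*
$$\mathbb P(\mathbf C\times\mathbf M(\theta)\vDash\psi)\ge q\qquad\text{for all }\theta\in\Theta.$$
*The choices $q=p-\rho/2$ and $q=1-(\sqrt{1-p}+\rho/\sqrt2)^2$ are admissible whenever they are positive.*

*Proof.* Fix $\theta$ and let $\mathbb E_k$ denote expectation given the past at time $k$. Put $e_k=G(x_k,u_k)(\theta-\vartheta_k)$ and $\Psi^{(k)}=\Psi[H^{(k)}](\zeta_k)$. Then $\zeta_k=e_k+w_k$.

Condition (c) says that $\int H^{(k)}d\gamma\le Z_k$. Jensen's inequality for the memory update, followed by Lemma 1, gives
$$\mathbb E_k\log Z_{k+1}\le\log Z_k+\mathbb E_k\Big[\langle e_k,\Psi^{(k)}\rangle-\tfrac12\|\Psi^{(k)}\|^2\Big].$$
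The projection does not increase the distance to $\theta$, and $\|G^*\|_{\rm op}\le L$. Therefore
$$\tfrac{L^2}2\|\theta-\vartheta_{k+1}\|^2\le\tfrac{L^2}2\|\theta-\vartheta_k\|^2-\langle e_k,\Psi^{(k)}\rangle+\tfrac12\|\Psi^{(k)}\|^2.$$
Adding the two inequalities shows that $\log Z_k+\frac{L^2}2\|\theta-\vartheta_k\|^2$ is a supermartingale. By (a), $Z_0\le1$, so $\mathbb E\log Z_T\le\rho^2/2$.

Let $P$ be the probability that $x_0,\dots,x_T$ is good. We always have $Z_T\ge a$, and (b) gives $Z_T=b$ on sequences that are not good. Hence
$$P\log a+(1-P)\log b\le\rho^2/2\le q\log a+(1-q)\log b.$$
Since $a<b$, it follows that $P\ge q$. The two choices of $q$ are justified by the standard bounds $\mathrm{kl}(q\|p)\ge2(p-q)^2$ and $\mathrm{kl}(q\|p)\ge(\sqrt{1-q}-\sqrt{1-p})^2$. ∎

### C. Temporal logic control with parameter-dependent interfaces

**Corollary 1:** *Suppose one relation $\mathcal R$ is an $(\varepsilon,\delta)$-sub-simulation relation between a finite $\widehat{\mathbf M}$ and every $\mathbf M(\vartheta)$, $\vartheta\in\Theta$. The interface and the valid state mapping may depend measurably on $\vartheta$. Then every $p<\mathcal S^*$ is certified by a scheduled design, and $p^\star\ge\mathcal S^*-\rho/2$.*

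*Proof.* Choose $T$ with $g_T(\hat x_0,\ell_{\rm in})\ge p$. The memory is $\hat x_k$. Let $\ell_k$ be the automaton location after reading the outputs of $x_0,\dots,x_k$. At time $k$, take the input that attains $W_{T-k}(\hat x_k,\ell_k)$ in (3), and use the interface and state mapping for $\vartheta_k$.

Put $V_k=1$ if the automaton has accepted. Otherwise put $V_k=\mathbf 1_{\mathcal R}(\hat x_k,x_k)W_{T-k}(\hat x_k,\ell_k)$. Conditions (a) and (b) hold, and (c) needs checking only on $\mathcal R$ before acceptance.

Whenever $(\hat x_{k+1},x_{k+1})\in\mathcal R$, we have $\ell_{k+1}\in\bar\tau(\ell_k,\hat x_{k+1})$, and so $V_{k+1}\ge g_{T-k-1}(\hat x_{k+1},\ell_k)$. Integrate this against the dominated measure of Sec. II-C. Its first marginal falls short of $\hat{\mathbf t}$ by mass at most $\delta$, and $0\le g_{T-k-1}\le1$. Together with $V_{k+1}\ge0$, this gives (c). Theorem 1 now applies. ∎

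Call the uncertainty *matched* on an input set $\widehat{\mathbb U}$ if some map $\mathbf i(x,\hat u,\vartheta)\in\mathbb U$ satisfies
$$f(x,\mathbf i(x,\hat u,\vartheta);\vartheta)=f(x,\hat u;\theta_0)\qquad\text{for all }x,\ \hat u\in\widehat{\mathbb U},\ \vartheta\in\Theta.$$
Let $p_0$ be the optimal satisfaction probability of $\mathbf M(\theta_0)$ with inputs in $\widehat{\mathbb U}$.

**Corollary 2:** *For matched uncertainty, every $p<p_0$ is certified by a scheduled design, and $p^\star\ge p_0-\rho/2$.*

*Proof.* For some $T$, a nominal controller produces a good sequence $x_0,\dots,x_T$ with probability at least $p$. By fixing a suitable seed we may take it to be deterministic. Compose it with $\mathbf i$, and let $V_k$ be the nominal conditional probability of that event. ∎

**Remark 1:** Theorem 1 removes only the loss caused by not knowing $\theta$. If the input cannot counter the parameter, the certified value $p$ may itself decay with the horizon.

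## IV. LIMITS FOR LINEAR AND NONLINEAR SYSTEMS

Let $\Delta(r)$ be the supremum of $p-p^\star$ over offset models of radius at most $r$ in all dimensions, all scLTL specifications, and all certified values $p$.

**Theorem 2:** *There is an absolute constant $C$ such that, for all $r>0$,*
$$\delta_1(r/\sqrt2)\le\Delta(r)\le\min\Big\{\frac r2,\ \frac r{2\sqrt\pi}+Cr^{3/2}\Big\}.$$
*In particular, $\Delta(r)/\delta_1(r)\to1/\sqrt2$ as $r\to0$. The lower bound already holds for matched linear systems with polytopic $\Theta$.*

The bound $r/2$ follows from Theorem 1. The next two subsections prove the other bounds.

### A. A lower bound for linear systems

Consider
$$x_{k+1}=u_k+\theta+w_k,\qquad y_k=x_k,\qquad\mathbb U=\mathbb R^n,\qquad\theta_0=0.\tag{6}$$
A controller that knows $\theta$ can cancel it, so any loss here is due to ignorance alone.

**Proposition 1:** *Let $r,\eta>0$ and $p\in(0,1)$. There are a dimension $n$, a polytope $\Theta$ of radius at most $r$, and an scLTL formula for (6) such that the design $u_k=-\vartheta_k$ certifies $p-\eta$, while*
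$$p^\star\le\mathrm{cdf}\big(\mathrm{cdf}^{-1}(p)-r/\sqrt2\big)+\eta.$$

*Proof.* Fix $r'\in(0,r)$. Let $\Theta$ be a polytope between the centered balls of radii $(r+r')/2$ and $r$. Draw $\theta\sim\mathcal N(0,r'^2I/n)$. Then $\theta\in\Theta$ with probability tending to one as $n\to\infty$, so it suffices to bound the success probability averaged over this prior.

Given the seed and the history at time $k$, the parameter has law $\mathcal N(m_k,v_kI)$, where $v_k=(n/r'^2+k)^{-1}$. Thus, for any controller, the conditional law of the next state is
$$x_{k+1}\sim\mathcal N\big(c_k,(1+v_k)I\big),\qquad c_k=u_k+m_k.\tag{7}$$
Put $T=n^2$ and
$$E=\Big\{\sum_{k<T}v_k\|x_{k+1}\|^2\le t\Big\},\qquad t=n\sum_{k<T}v_k+\sqrt2\,r'\,\mathrm{cdf}^{-1}(p).$$
Let $\chi_k$ be independent chi-square variables with $n$ degrees of freedom. A noncentral chi-square variable stochastically dominates the central one. Backward induction in (7) therefore gives, for every controller,
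$$\mathbb P(E)\le\mathbb P\Big(\sum_{k<T}v_k(1+v_k)\chi_k\le t\Big).\tag{8}$$
With $u_k=-\theta$, the probability of $E$ is instead $\mathbb P(\sum_kv_k\chi_k\le t)$.

As $n\to\infty$, we have $n\sum_{k<T}v_k^2\to r'^2$ and $\max_kv_k\to0$. By Lyapunov's theorem, $\sum_kv_k(\chi_k-n)$ converges in law to $\mathcal N(0,2r'^2)$. Also, $\sum_kv_k^2\chi_k\to r'^2$ in $L^2$. So the probability with known $\theta$ tends to $p$, and the right side of (8) tends to $\mathrm{cdf}(\mathrm{cdf}^{-1}(p)-r'/\sqrt2)$. Choose $r'$ close to $r$, and then $n$ large.

It remains to express the event in scLTL. In the definition of $E$, round each $\|x_{k+1}\|^2$ up to a multiple of $\kappa>0$. The resulting event $E_\kappa\subset E$ involves finitely many spherical shells, and it is a finite disjunction of conjunctions of "next" formulas. Its probability with known $\theta$ tends to that of $E$ as $\kappa\to0$. For $V_k$, take the conditional probability of $E_\kappa$ when future states are independent with law $\gamma$. ∎

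Taking $p=\mathrm{cdf}(r/(2\sqrt2))$ and letting $\eta\to0$ gives $\Delta(r)\ge\delta_1(r/\sqrt2)$.

### B. The matching upper bound

Let $\nu$ be a finitely supported prior on a ball of radius $r$ in $\mathbb R^n$. Let $P_\nu$ be the law of $z_k=\theta+w_k$, $k<T$, with $\theta\sim\nu$. Let $m_k$ be the posterior mean of $\theta$, viewed as a function of $z_0,\dots,z_{k-1}$. Let $Q_\nu$ be the law under which $z_k\sim\mathcal N(m_k,I)$ given the past.

**Lemma 2:** *We have $\mathrm{TV}(P_\nu,Q_\nu)\le r/(2\sqrt\pi)+Cr^{3/2}$, where $C$ does not depend on $r$, $n$, $T$ or $\nu$.*

*Proof.* We may assume that $r$ is small. All implied constants are absolute. Put $K=\lfloor1/r\rfloor$. The distance is nondecreasing in $T$, so we may assume that $K$ divides $T$.

*Step 1: the likelihood ratio.* Let $Y_t-\theta t$ be a standard Brownian motion independent of $\theta$, and take $z_k=Y_{k+1}-Y_k$. Given $(Y_s)_{s\le t}$, let $m_t$, $\Sigma_t$ and $A_t$ be the mean, covariance and third central moment tensor of $\theta$. They depend only on $(t,Y_t)$, so the notation $m_k$ is consistent.

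The innovation $B_t=Y_t-\int_0^tm_s\,ds$ is a Brownian motion in the filtration of $Y$. The standard filtering equations [14], also known as the stochastic localization equations [15], read
$$dm_t=\Sigma_t\,dB_t,\qquad d\Sigma_t=A_t\,dB_t-\Sigma_t^2\,dt.\tag{9}$$
Let $\alpha,\alpha'$ be independent centered draws from the posterior. Their norms are at most $2r$, and $\operatorname{tr}\Sigma_t\le r^2$. Hence
$$\|A_t\|^2=\mathbb E_t\langle\alpha,\alpha'\rangle^3\le4r^2\|\Sigma_t\|^2,\qquad\|\Sigma_t^2\|\le r^2\|\Sigma_t\|.\tag{10}$$

By Itô's formula, the log density of $P_\nu$ with respect to $\gamma^{\otimes T}$ is $\int_0^T\langle m_t,dY_t\rangle-\frac12\int_0^T\|m_t\|^2dt$. That of $Q_\nu$ is the same expression with $m_{\lfloor t\rfloor}$ in place of $m_t$. With $D_t=m_t-m_{\lfloor t\rfloor}$, subtraction gives
$$\Lambda:=\log\frac{dP_\nu}{dQ_\nu}=N+\frac12\int_0^T\|D_t\|^2dt,\qquad N:=\int_0^T\langle D_t,dB_t\rangle.$$
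Orthogonality of martingale increments gives $\mathbb E\int_0^T\|D_t\|^2dt\le\mathbb E\|m_T-m_0\|^2\le r^2$. Since $\mathbb EN=0$,
$$\mathrm{TV}(P_\nu,Q_\nu)=\mathbb E(1-e^{-\Lambda})_+\le\mathbb E\Lambda_+\le\tfrac12\mathbb E|N|+\tfrac12r^2.\tag{11}$$

*Step 2: the covariance changes slowly.* Divide time into blocks $[jK,(j+1)K]$. Put $S_j=\Sigma_{jK}$ and $\sigma_j^2=\mathbb E\|S_j\|^2$. Let $\epsilon_j$ be the supremum of $(\mathbb E\|\Sigma_t-S_j\|^2)^{1/2}$ over block $j$. By (9) and (10),
$$\epsilon_j\le(2r\sqrt K+r^2K)(\sigma_j+\epsilon_j),$$
so $\epsilon_j=O(\sqrt r)\sigma_j$. Since $\int_0^T\mathbb E\|\Sigma_t\|^2dt=\mathbb E\|m_T-m_0\|^2\le r^2$, it follows that
$$\sum_j\sigma_j^2\le(1+O(\sqrt r))\,r^2/K.\tag{12}$$

*Step 3: reduction to quadratic forms.* The contribution of block $j$ to $N$ is
$$N_j=\sum_{k=jK}^{(j+1)K-1}\int_k^{k+1}\Big\langle\int_k^t\Sigma_s\,dB_s,\ dB_t\Big\rangle.$$
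We make three changes to it, each of $L^2$ norm $O(\sigma_j)$.

First, replace $\Sigma_s$ by $S_j$. By the Itô isometry the error is at most $\epsilon_j\sqrt{K/2}$. The result is $\frac12\sum_k(\beta_k^\top S_j\beta_k-\operatorname{tr}S_j)$, where $\beta_k=B_{k+1}-B_k$.

Second, replace $\beta_k$ by $w_k$. The difference $\beta_k-w_k=\int_k^{k+1}(\theta-m_t)dt$ has norm at most $2r$, and $w_k$ is independent of $S_j$. The error is therefore at most $K(2r+2r^2)\sigma_j$.

Third, apply to the $K$ vectors $w_k$ an orthogonal $K\times K$ matrix whose last row is constant. This gives independent standard Gaussian vectors $\xi_{j,1},\dots,\xi_{j,K}$ and leaves the sum of quadratic forms unchanged. Drop the term with $\xi_{j,K}$, which has $L^2$ norm $\sigma_j/\sqrt2$. What remains is
$$N_j'=\tfrac12\sum_{i<K}\big(\xi_{j,i}^\top S_j\xi_{j,i}-\operatorname{tr}S_j\big).$$

The first $K-1$ rows of the matrix sum to zero. So the $\xi_{j,i}$ with $i<K$ are functions of the observations $z_k$ in block $j$. They are also independent of $(Y_t)_{t\le jK}$. Consequently, the $N_j-N_j'$ are martingale differences in the filtration of $Y$. With $N'=\sum_jN_j'$, (12) gives
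$$\mathbb E|N-N'|=O\Big(\big(\textstyle\sum_j\sigma_j^2\big)^{1/2}\Big)=O(r^{3/2}).\tag{13}$$

*Step 4: normal approximation.* Condition on $\theta$ and on all the $\xi_{j,K}$. This fixes every $Y_{jK}$, and hence every $S_j$. The other $\xi_{j,i}$ remain independent standard Gaussians. Thus $N'$ is a sum of $K-1$ independent, identically distributed variables
$$X_i=\tfrac12\sum_j\big(\xi_{j,i}^\top S_j\xi_{j,i}-\operatorname{tr}S_j\big).$$
Each is a centered Gaussian quadratic form with variance $v=\frac12\sum_j\|S_j\|^2$, and so has fourth moment at most $15v^2$.

The mean central limit theorem [16] states that a sum of centered i.i.d. variables is within Wasserstein-1 distance $\mathbb E|X_1|^3/\mathbb EX_1^2$ of the centered Gaussian with the same variance. Here this distance is $O(\sqrt v)$. By Jensen's inequality and (12),
$$\mathbb E|N'|\le\big(\sqrt{2K/\pi}+O(1)\big)\sqrt{\mathbb Ev}\le(1+O(\sqrt r))\,r/\sqrt\pi.$$
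Combining this with (11) and (13) proves the lemma. ∎

*Proof of the remaining bound in Theorem 2.* Take a design of length $T$ that certifies $p$. Let $J(\mathbf C,\theta)$ be the probability that $x_0,\dots,x_T$ is good. In an offset model, the closed loop is a randomized function of the variables
$$z_k=x_{k+1}-f_0(x_k,u_k)=\theta+w_k,$$
and this function does not depend on $\theta$. By Pinsker's inequality, $J(\mathbf C,\cdot)$ is $\sqrt T/2$-Lipschitz for every $\mathbf C$. It therefore suffices to bound
$$c:=\sup_{\mathbf C}\min_{\theta\in\Theta'}J(\mathbf C,\theta)$$
from below for arbitrarily fine finite nets $\Theta'\subset\Theta$.

The vectors $(J(\mathbf C,\theta))_{\theta\in\Theta'}$ form a convex set, because a controller can toss an initial coin. Separating this set from $(c,\infty)^{\Theta'}$ yields a prior $\nu$ on $\Theta'$ with $\int J(\mathbf C,\theta)\,d\nu\le c$ for all $\mathbf C$.

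Run the design with $\vartheta_k=m_k$, which lies in $\Theta$ by convexity. Under $Q_\nu$, each $x_{k+1}$ is drawn from $\mathbf M(\vartheta_k)$. Then $V_k(s_k)$ is a submartingale, and a good sequence has probability at least $p$. Under $P_\nu$ this probability is at least $p-\mathrm{TV}(P_\nu,Q_\nu)$. Hence $c\ge p-r/(2\sqrt\pi)-Cr^{3/2}$. ∎

### C. The role of the specification

The update (5) uses the specification through $V_k$. The refinements defined in [1] receive only the abstract controller. The following observation shows that no refinement of that kind has a nontrivial loss bound uniform in horizon and dimension. To see this, apply it to the refinement of the zero controller.

**Proposition 2:** *For all $r,\eta>0$ there is an $n$ such that the following holds in (6), with $\Theta$ the ball of radius $r$. For every controller $\mathbf C$ there are $\theta\in\Theta$ and an scLTL formula that $\mathbf M(0)$ satisfies with probability at least $1-\eta$ under zero input, and that $\mathbf C\times\mathbf M(\theta)$ satisfies with probability at most $\eta$.*

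*Proof.* Use the prior of Proposition 1 with $r'=r/2$. Fix $T$ such that $\omega:=\mathrm{cdf}(-r'\sqrt T/2)<\eta$, and let $n\to\infty$. All estimates are uniform in $\mathbf C$. Define
$$E_\theta=\Big\{\max_{1\le k\le T}\|x_k\|^2<n+n^{3/4},\quad\sum_{k=1}^T\langle\theta,x_k\rangle<Tr'^2/2\Big\}.$$
By (7) and Chebyshev's inequality, the probability that $E_\theta$ holds while some $\|c_k\|^2$ exceeds $2n^{3/4}$ tends to zero.

Both $v_k$ and $\mathbb E\|m_k\|^2=n(v_0-v_k)$ are $O(1/n)$. Moreover, $\mathbb E_k\langle\theta,c_k\rangle^2\le(\|m_k\|^2+v_k)\|c_k\|^2$. So, on the event $\|c_k\|^2\le2n^{3/4}$, the first two terms in
$$\langle\theta,x_{k+1}\rangle=\langle\theta,c_k\rangle-\langle\theta,m_k\rangle+\|\theta\|^2+\langle\theta,w_k\rangle$$
tend to zero in probability. Since $\|\theta\|\to r'$ in probability, the prior average of $\mathbb P(E_\theta)$ is at most $\omega+o(1)$. The same bound then holds for some $\theta$ with $\|\theta\|=r'+o(1)$.

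For this $\theta$, the probability of $E_\theta$ under $\mathbf M(0)$ with zero input tends to $1-\omega$. The set $E_\theta$ is open, so it contains a finite union of boxes of almost the same nominal probability. Such a union is expressible in scLTL. ∎

### D. A smoothness threshold for nonlinear systems

The nonlinear analysis in [1] needs only a pointwise bound on the model error. To see whether such a bound could replace $\rho$, consider a state $(x',x'')\in\mathbb R^d\times\mathbb R$ with
$$x'_{k+1}=w'_k,\qquad x''_{k+1}=u_k+g(x'_k)+w''_k,\qquad y_k=x_k,\qquad\mathbb U=\mathbb R.\tag{14}$$
The unknown function $g$ is $\mathbb Z^d$-periodic and has Hölder norm $\|g\|_{C^s}\le r$. In particular, $|g|\le r$ everywhere. With $g$ known, the optimal satisfaction probability is the same number $p_0$ for every $g$.

**Theorem 3:** *Consider (14) with $s>0$.*

- *(a) If $s>d/2$, then $p^\star\ge p_0-C_{s,d}\,r$ for every scLTL formula.*
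- *(b) If $s<d/2$, then for all $r,\eta>0$ some scLTL formula has $p_0\ge1-\eta$ and $p^\star\le\eta$.*

*Proof.* (a) Choose $s'\in(d/2,s)$. On the torus, $C^s$ embeds continuously in the Sobolev space $H^{s'}$, and point evaluations are uniformly bounded on $H^{s'}$. Apply Corollary 2 with $\Theta$ a centered ball of $H^{s'}$ and the interface $u=\hat u-\vartheta(x')$.

(b) Divide the torus into $K^d$ cubes of side $1/K$, and let $K\to\infty$. Inside cube $j$, place a rescaled copy $b_j$ of a fixed smooth bump that takes values in $[0,1]$ and equals one on the concentric cube of half the side. Draw $g=\sum_j\theta_jb_j$ with independent $\theta_j\sim\mathcal N(0,\lambda^2)$, where $\lambda=K^{-s}/\log K$. Then $\|g\|_{C^s}=O(K^s\max_j|\theta_j|)\to0$ in probability. It suffices to bound the success probability under this prior.

The points $x'_k$ modulo $\mathbb Z^d$, $k\ge1$, are i.i.d. with a density bounded above and away from zero. Take $T=\lfloor cK^d/\lambda^2\rfloor$, with $c=c(d)>0$ so small that each cube has at most $1/(2\lambda^2)$ expected visits. By the Chernoff and union bounds, with probability tending to one no cube is visited more than $\lambda^{-2}$ times. With probability tending to one, at least a fixed positive fraction of the $T$ points also falls in the half-size cubes.

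Condition on the whole sequence $(x'_k)$ and reveal it to the controller. The posterior is Gaussian, and the posterior variance $v_k\le\lambda^2$ of $g(x'_k)$ is now deterministic. After at most $\lambda^{-2}$ visits, a coefficient still has variance at least $\lambda^2/2$. Hence, with probability tending to one,
$$\sum_{k<T}v_k\ge2c'T\lambda^2$$
for some $c'=c'(d)>0$.

Consider the event $\sum_{k=1}^T(x''_k)^2\le T+c'T\lambda^2$. With $g$ known and cancelled, the sum is chi-square with $T$ degrees of freedom. For any controller that does not know $g$, the argument for (8) shows that it stochastically dominates $\sum_{k<T}(1+v_k)\xi_k^2$, with independent standard normal $\xi_k$.

Both comparison sums have standard deviation $O(\sqrt T)$. The ratio $T\lambda^2/\sqrt T$ is of order $K^{d/2-s}/\log K$, which tends to infinity. By Chebyshev's inequality, the probability of the event tends to one in the first case and to zero in the second. Rounding as in Proposition 1 gives an scLTL formula. ∎

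For example, a small Lipschitz uncertainty in (14) has a small price when $d=1$, and can have a price close to one when $d=3$.

## V. CASE STUDIES

We evaluate the constant $\rho$ on the two examples of [1]. We have not recomputed their value functions.

### A. Linear system

This example has input matrix $0.7I$, noise covariance $0.5I$ and $\Theta=[-0.09,0.09]^2$. The parametric deduction reported in [1] is $0.051$ per step.

After normalizing the noise, $\rho=0.18$. The interface $u=\hat u-\vartheta/0.7$ cancels the offset and uses less than $0.129$ of each input coordinate. This margin must be reserved in the nominal design, which may lower the nominal value. Theorem 1 then deducts at most $0.09$ in total, for a task of any length. The deduction is smaller for reliable designs. Since $\mathrm{kl}(0.967\|0.99)>\rho^2/2$, a nominal certificate of $0.99$ gives a guarantee of $0.967$.

### B. Van der Pol oscillator

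The specification is decided once the state leaves $[-3,3]^2$, so we may set $G=0$ outside this square. The uncertainty enters through the input channel, but $\rho\approx1.61$, and cancellation needs an input margin of up to $0.72$. Theorem 1 is weak here because $L$ is a global bound. We claim no improvement over the state-dependent deduction of [1] on this example.

## VI. CONCLUSIONS & FUTURE WORK

For Gaussian systems that are affine in a constant parameter, with a convex parameter set and a bounded regressor, a parameter-dependent design with a common certificate can be run without the parameter at a total cost of at most $Lr/2$. For offsets, the optimal dimension-free cost is $\delta_1(r)/\sqrt2$ to first order in $r$.

The sharp constant comes from a minimax argument, whereas the explicit law (5) is only shown to achieve $r/2$. An explicit law with the sharp constant remains open. So do the exact value of $\Delta(r)$ for fixed $r$, the critical case $s=d/2$, and the effect of evaluating (4) numerically.
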